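# Randomized Iterative Methods for Linear Equations under Numerical-Radius Contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether numerical-radius contraction, $w(A)<1$, still certifies convergence of $x\leftarrow Ax+b$ when each step applies only a random part of the correction. The parts are independent across steps, and each direction is updated with probability $p$. For uniform sampling of fixed blocks of coordinates, we show that the mean-square convergence factor is at most $1-p+2p\,w(A)^2$. A scalar feedback loop with zero phases attains this bound when one coordinate is updated per step. The sharp threshold is therefore $1/\sqrt2$, whereas norm-based theory gives $1/2$. For Haar-distributed subspaces and $w(A)<1$, the factor is at most $1-p+p\,w(A)$, with a dimension-free error bound, and the sharp threshold is $1$. The same bound holds for sampling of scalar coordinates in a suitable orthonormal basis. For sectorial equations, including preconditioned feedback-type equations under small phase condition, Haar sampling allows the log norm in the step-size bound to be replaced by a weighted mean of the log norm and the normalized trace. We also determine the worst-case variance of the full iteration under additive white noise.

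**Keywords:** Numerical-radius contraction, randomized iterative method, mean-square convergence, feedback-type equation, small phase theory.

## 1 Introduction

The frequency response of a feedback interconnection is obtained by solving equations of the form

$$\begin{bmatrix}I&H\\-G&I\end{bmatrix}\begin{bmatrix}u_1\\u_2\end{bmatrix}=\begin{bmatrix}f_1\\f_2\end{bmatrix}.\tag{1}$$

Xie, Chen and Qiu [1] recently reduced (1), under the small phase condition [2], to a fixed-point iteration $x(k+1)=Ax(k)+b$. Their convergence certificate is *numerical-radius contraction*, $w(A)<1$. It is weaker than norm contraction, yet it gives a finite-step error bound and tolerates fixed perturbations of $A$; see also [3].

In a large network, the components seldom all update at once. A more realistic model is

$$x(k+1)=x(k)+P_k\big(Ax(k)+b-x(k)\big),\tag{2}$$

where $P_k$ is a random orthogonal projection onto the part of the state updated at step $k$. The certificate in [1] rests on the power inequality $w(A^k)\le w(A)^k$, which concerns powers of one matrix. Iteration (2) multiplies different matrices, and the numerical radius is not submultiplicative. Does numerical-radius contraction survive random partial updates?

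Earlier guarantees for (2) use other information. Chaotic relaxation is governed by the spectral radius of the entrywise modulus $|A|$ [4]. Randomized relaxation has been analyzed for positive definite matrices [5, 6] and for H-matrices [7]. Teke and Vaidyanathan [8] give a necessary and sufficient stability condition for random coordinate updates, and Lale et al. [9] show that such stability neither implies nor follows from $\rho(A)<1$. The closest result is that of Combettes and Pesquet [10]. For a norm contraction whose blocks are updated with probability $p$, it gives the mean-square factor $1-p+p\|A\|^2$. Since $\|A\|$ can equal $2w(A)$, this certifies only $w(A)<1/2$.

This paper shows that the answer depends on how the updated directions are chosen. There are three main contributions.

1. For uniform sampling of fixed blocks, the factor is at most $1-p+2p\,w(A)^2$. This is attained when one coordinate is updated per step, so numerical-radius contraction survives below $1/\sqrt2$ and can fail above it.
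2. For isotropic sampling, it survives in full: if $w(A)<1$, the factor is at most $1-p+p\,w(A)$. For sampling of scalar coordinates, one fixed change of basis achieves the same bound.
3. For sectorial equations, and hence for (1) with $G$ sectorial and $H$ semi-sectorial under the small phase condition, isotropic sampling enlarges the step-size range of [1]. The new range depends on a trace.

The main tools are two trace inequalities for the numerical radius. A third gives the worst-case effect of additive noise.

Section 2 collects preliminaries. Section 3 treats random updates of numerical-radius contractions, and Section 4 treats sectorial and feedback-type equations. Section 5 solves an example that establishes the sharpness claims, and Section 6 concludes.

*Notation:* We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\rho(\cdot)$ for the spectral radius, and $\operatorname{Re}A=(A+A^*)/2$. For Hermitian matrices, $\langle X,Y\rangle=\operatorname{tr}(XY)$, and $X\ge Y$ means that $X-Y$ is positive semidefinite. The imaginary unit is $j$.

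## 2 Preliminaries

The numerical range of $A\in\mathbb C^{n\times n}$ is $W(A)=\{x^*Ax:\|x\|=1\}$, and its numerical radius is $w(A)=\max_{z\in W(A)}|z|$. We abbreviate $w=w(A)$ and $T=I-A$.

**Lemma 1** ([11, 12]).

(i) $\|A^k\|\le2w(A)^k$ for all $k\ge0$.

(ii) If $w(A)\le t$, there are $J_1,J_2\in\mathbb C^{n\times n}$ with $J_1^*J_1+J_2^*J_2=I$ and $A=2tJ_1^*J_2$.

Throughout, $x(0)$ is deterministic and the $P_k$ are independent copies of a random orthogonal projection $P$ satisfying

$$\mathbb E P=pI,\qquad \mathbb E[PXP]=p\big(\eta X+q\,\mathcal E(X)\big),\qquad q=1-\eta,\tag{3}$$

where $0<p\le1$ and $0\le\eta<1$. We consider two cases.

**Definition 1.** In *block sampling*, $\Pi_1,\dots,\Pi_N$ are fixed orthogonal projections summing to $I$, and $P$ is the sum of a random subset of them. Each block is chosen with probability $p$, and each pair of blocks with probability $p\eta$. Then (3) holds with $\mathcal E(X)=\sum_i\Pi_iX\Pi_i$. If all $\Pi_i$ have rank one, we speak of *coordinate sampling* in the corresponding orthonormal basis.

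Independent activation of the blocks has $\eta=p$. Choosing one block uniformly has $p=1/N$ and $\eta=0$.

**Definition 2.** In *isotropic sampling*, $P$ projects onto a Haar-distributed subspace of dimension $m$, where $1\le m<n$. Then (3) holds with
$$\mathcal E(X)=\frac{\operatorname{tr}X}{n}I,\qquad p=\frac mn,\qquad \eta=\frac{mn-1}{n^2-1}.$$

Indeed, unitary invariance gives $\mathbb E[PXP]=c_1X+c_2(\operatorname{tr}X)I$. Taking $X=I$ gives $c_1+nc_2=p$, and taking the trace of this linear map gives $n^2c_1+nc_2=m^2$.

In both cases $\mathcal E$ preserves positivity, fixes $I$, and is an orthogonal projection with respect to $\langle\cdot,\cdot\rangle$.

The residual $r(k)=b-Tx(k)$ of (2) satisfies $r(k+1)=(I-TP_k)r(k)$. Hence $\mathbb E\|r(k)\|^2=r(0)^*\Phi^k(I)r(0)$, where

$$\Phi(V)=\mathbb E\big[(I-TP)^*V(I-TP)\big]=V-p\big[T^*V+VT-\eta T^*VT-q\,\mathcal E(T^*VT)\big].\tag{4}$$

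We call $\rho(\Phi)$ the *mean-square factor*. When $T$ is invertible, (2) converges in mean square from every initial point if and only if $\rho(\Phi)<1$. The following facts are standard consequences of the positivity of $\Phi$; for (i) see [13].

**Lemma 2.**

(i) There is $V\ge0$, $V\ne0$, with $\Phi(V)=\rho(\Phi)V$.

(ii) If $V>0$ and $\Phi(V)\le\sigma V$, then $\mathbb E\|r(k)\|^2\le\dfrac{\lambda_{\max}(V)}{\lambda_{\min}(V)}\sigma^k\|r(0)\|^2$.

(iii) If $V>0$ and $\Phi(V)\ge\sigma V$, then $\rho(\Phi)\ge\sigma$.

For real $g$ and Hermitian $V$, define
$$Z=gV-A^*VA,\qquad \mathcal L_g(V)=(q+g)V-q(A^*V+VA)-\eta A^*VA.$$
Expanding $T=I-A$ gives

$$\mathcal L_g(V)=Z+qT^*VT=q\big[(1+g)V-A^*V-VA\big]+\eta Z,\tag{5}$$

$$\Phi(V)=(1-p+pg)V-p\big[\mathcal L_g(V)-q\,\mathcal E(T^*VT)\big].\tag{6}$$

## 3 Numerical-radius Contraction under Random Updates

### 3.1 Block sampling

The inequality $\langle V,A^*VA\rangle\le2w^2\|V\|_F^2$ follows from Holbrook's bound for doubly commuting operators [14]. We need to know that the slack in this inequality also controls a term of third order in $A$.

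**Lemma 3.** *Let $w(A)\le t$, let $V$ be Hermitian, and put $Z=2t^2V-A^*VA$. Then $\langle V,Z\rangle\ge0$ and*
$$|\langle A^*V+VA,Z\rangle|\le2t\langle V,Z\rangle.$$

*Proof.* Apply Lemma 1(ii) to $A^*$. This gives $A^*=J^*NJ$, where
$$J=\begin{bmatrix}J_1\\J_2\end{bmatrix},\qquad J^*J=I,\qquad N=\begin{bmatrix}0&2tI\\0&0\end{bmatrix}.$$
Put $\Pi=JJ^*$, $X=JVJ^*$, $R=\operatorname{Re}N$ and $\Xi=NX-XN$. We have $N^2=0$, $N^*N+NN^*=4t^2I$ and $\|R\|=t$. Therefore

$$\|\Xi\|_F^2=4t^2\operatorname{tr}X^2-2\operatorname{tr}(XNXN^*)=2\langle V,Z\rangle,\tag{7}$$

which proves the first claim.

Since $NR=RN^*=NN^*/2$ and $NRN^*=0$, expanding $\Xi$ gives

$$\operatorname{tr}(\Xi R\Xi^*)=\operatorname{tr}\big(XRX(N^*N-NN^*)\big)=2\operatorname{tr}(NXRXN^*)-4t^2\operatorname{tr}(XRX).\tag{8}$$

On the other hand, $\langle A^*V+VA,V\rangle=2\operatorname{tr}(XRX)$ and
$$\langle A^*V+VA,A^*VA\rangle=2\operatorname{tr}\big(A^*V(\operatorname{Re}A)VA\big)=2\operatorname{tr}(\Pi NXRXN^*).$$
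Because $(I-\Pi)X=0$, we have $(I-\Pi)NX=(I-\Pi)\Xi$. The last expression thus equals
$$2\operatorname{tr}(NXRXN^*)-2\operatorname{tr}\big((I-\Pi)\Xi R\Xi^*\big).$$
Combining these identities with (8) yields
$$-\langle A^*V+VA,Z\rangle=\operatorname{tr}\big((2\Pi-I)\,\Xi R\,\Xi^*\big).$$
The matrix $2\Pi-I$ is unitary, so the right side has modulus at most $t\|\Xi\|_F^2$. Now use (7). ∎

**Theorem 1.** *Let $A\in\mathbb C^{n\times n}$, and consider block sampling or isotropic sampling.*

*(i) The mean-square factor satisfies*
$$\rho(\Phi)\le1-p+2p\,w(A)^2.$$
*In particular, (2) converges in mean square if $w(A)<1/\sqrt2$.*

*(ii) If $2w^2<g\le1$, then*
$$\mathbb E\|r(k)\|^2\le\frac{20\sqrt n}{g-2w^2}\,(1-p+pg)^k\|r(0)\|^2.$$

*(iii) For every even $n$ and every $w\ge0$, there is a matrix with numerical radius $w$ for which coordinate sampling has $\rho(\Phi)\ge1-p+2p(1-\eta)w^2$. Thus (i) is attained when $\eta=0$.*

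*Proof.* See Appendix A for (i) and (ii), and Section 5.2 for (iii). ∎

### 3.2 Isotropic sampling and change of basis

Under isotropic sampling, $\mathcal E$ retains only a trace. The next lemma shows that, for suitable $V$, this trace is controlled by the numerical radius without a factor of $2$.

**Lemma 4.** *Let $a\ge w(A)$ and $V\ge0$. Put*
$$D=\operatorname{Re}\big(V(aI-A)\big),\qquad Y=(aI-A)^*V(aI-A).$$
*If $D>0$ and $DY=YD$, then*
$$\operatorname{tr}(A^*VA)\le w(2a-w)\operatorname{tr}V.$$

*Proof.* Write $C=V(aI-A)=D+jS$ with $S$ Hermitian. Set $F_1=C^*D^{-1/2}$ and $F_2=CD^{-1/2}$. Then
$$F_1F_1^*=F_2F_2^*=D+SD^{-1}S.$$
Let $h=\operatorname{tr}(SD^{-1}S)\ge0$. Writing $A^*=2wJ_1^*J_2$ as in Lemma 1(ii), we obtain
$$|\operatorname{tr}(F_1^*A^*F_2)|\le w\big(\|J_1F_1\|_F^2+\|J_2F_2\|_F^2\big)=w(\operatorname{tr}D+h).$$
Also $\operatorname{Re}\operatorname{tr}(F_1^*F_2)=\operatorname{Re}\operatorname{tr}(D^{-1}C^2)=\operatorname{tr}D-h$.

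Since $(aI-A)^*C=Y$,
$$\operatorname{tr}\big(F_1^*(aI-A)^*F_2\big)=\operatorname{tr}(D^{-1}CY)=\operatorname{tr}Y+j\operatorname{tr}(SYD^{-1}).$$
The last trace is real because $YD^{-1}$ is Hermitian. Taking real parts gives
$$\operatorname{tr}Y\le a(\operatorname{tr}D-h)+w(\operatorname{tr}D+h)\le(a+w)\operatorname{tr}D.$$

Put $\xi=\operatorname{Re}\operatorname{tr}(VA)$, so that $\xi\le w\operatorname{tr}V$. Substituting
$$\operatorname{tr}Y=a^2\operatorname{tr}V-2a\xi+\operatorname{tr}(A^*VA),\qquad \operatorname{tr}D=a\operatorname{tr}V-\xi$$
gives
$$\operatorname{tr}(A^*VA)\le aw\operatorname{tr}V+(a-w)\xi\le w(2a-w)\operatorname{tr}V.\qquad∎$$

**Theorem 2.** *Let $w=w(A)<1$.*

*(i) Under isotropic sampling,*

$$\mathbb E\|r(k)\|^2\le\frac{16}{1-w}\big(1-p(1-w)\big)^k\|r(0)\|^2.\tag{9}$$

*(ii) There is an orthonormal basis, depending only on $A$ and $\eta$, in which coordinate sampling satisfies (9).*

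*(iii) Fix $\eta$ and draw an orthonormal basis once from the Haar measure. With probability at least $1-2n\exp(-c_0n(1-w)^4)$, coordinate sampling in this basis satisfies (9) with $p(1-w)$ replaced by $p(1-w)/2$. Here $c_0>0$ is an absolute constant.*

*Proof.* See Appendix B. ∎

**Remark 1.** For $A=wI$, (4) gives $\Phi(I)=(1-p(1-w^2))I$. The decrement $p(1-w)$ in (9) is therefore optimal within a factor $1+w<2$. Section 5.2 shows that the threshold $1$ cannot be raised uniformly in $n$, even among matrices with $\rho(A)=0$.

**Remark 2.** Random rotation before coordinate sampling is an established device; see, e.g., [15]. Here it raises the convergence threshold from $1/\sqrt2$ toward $1$ in high dimension. A rotation generally destroys sparsity, so for a sparse network with local updates the relevant result is Theorem 1.

### 3.3 Additive noise

Suppose that white noise of identity covariance is added to the full iteration $x(k+1)=Ax(k)+b$. The stationary mean-square error is then $\sum_{k\ge0}\|A^k\|_F^2$, the trace of the solution of a discrete Lyapunov equation. The classical bound is $n/(1-\|A\|^2)$ for $\|A\|<1$; see the survey [16]. The norm can be replaced by the numerical radius when $w(A)\ge1/\sqrt2$, but in general not below this value.

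**Proposition 1.** *If $w=w(A)<1$, then*
$$\sum_{k\ge0}\|A^k\|_F^2\le\begin{cases}n(1+2w^2),&w\le1/\sqrt2,\\[2pt] n/(1-w^2),&w\ge1/\sqrt2.\end{cases}$$
*The first bound is attained by direct sums of $\left[\begin{smallmatrix}0&2w\\0&0\end{smallmatrix}\right]$, and the second by $wI$.*

*Proof.* See Appendix C. ∎

## 4 Randomized Methods for Feedback Equations under Small Phase Condition

We begin with one sectorial equation $Bx=b$. After multiplication by a unimodular scalar, we may assume

$$\operatorname{Re}B>0,\qquad W(B)\subset\{z:|\arg z|\le\delta/2\},\qquad0\le\delta<\pi.\tag{10}$$

Define
$$c=1+\cos\delta,\quad \nu=\lambda_{\min}(\operatorname{Re}B),\quad \mu=\lambda_{\max}(\operatorname{Re}B),\quad \bar\mu=\frac{\operatorname{tr}\operatorname{Re}B}{n},\quad \mu_\eta=\eta\mu+q\bar\mu.$$
The full iteration is shown in [1] to converge for step sizes $0<\alpha<c/\mu$. We consider

$$x(k+1)=x(k)+\alpha P_k\,r(k),\qquad r(k)=b-Bx(k).\tag{11}$$

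**Theorem 3.** *Assume (10) and $n\ge2$. Under isotropic sampling, for every $0<\alpha<c/\mu_\eta$,*

$$\mathbb E\|r(k)\|^2\le\frac\mu\nu\Big[1-2p\alpha\nu\Big(1-\frac{\alpha\mu_\eta}{c}\Big)\Big]^k\|r(0)\|^2.\tag{12}$$

*The same holds for coordinate sampling in a suitable orthonormal basis. For $0<\varepsilon<1$, it also holds with probability at least $1-\varepsilon$ for coordinate sampling in a Haar basis, if $\bar\mu$ is replaced by $2\ln(n^2/\varepsilon)\bar\mu$ in the definition of $\mu_\eta$.*

*Proof.* Let $V>0$ solve $B^*V+VB=I$, and put $F=B^*VB$. Testing the equation on eigenvectors of $V$ gives $I/(2\mu)\le V\le I/(2\nu)$. We bound first the norm and then the trace of $F$.

By (10), $B=(\operatorname{Re}B)^{1/2}(I+jK)(\operatorname{Re}B)^{1/2}$ with $K$ Hermitian and $\|K\|\le\tan(\delta/2)$. Hence

$$B^*B\le\mu\sec^2(\delta/2)\operatorname{Re}B=(\mu/c)(B+B^*).\tag{13}$$

Since $B^*F+FB=B^*B$, positivity of the Lyapunov solution operator gives $F\le(\mu/c)I$.

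The matrix $VB$ has real part $I/2$ and is therefore normal. Let $e_i$ be orthonormal eigenvectors of $VB$. Their eigenvalues $\zeta_i$ have real part $1/2$. Put $s_i=e_i^*V^{-1}e_i$. Then $z_i=e_i^*Be_i=\zeta_is_i$ lies in $W(B)$, and
$$e_i^*Fe_i=|\zeta_i|^2s_i=\frac{|z_i|^2}{2\operatorname{Re}z_i}\le\frac{\operatorname{Re}z_i}{c}.$$
Summing over $i$ gives $\operatorname{tr}F\le n\bar\mu/c$.

Now (4), with $T=\alpha B$, gives
$$\Phi(V)=V-p\alpha\big[I-\alpha\eta F-\alpha q\,\mathcal E(F)\big].$$
Whenever $\mathcal E(F)\le(\bar\mu/c)I$, the bracket is at least $(1-\alpha\mu_\eta/c)I$. Then (12) follows from $I\ge2\nu V$ and Lemma 2(ii).

This condition on $\mathcal E(F)$ holds for isotropic sampling. It also holds in a basis in which $F$ has constant diagonal, such as the discrete Fourier transform of an eigenbasis of $F$.

Finally, for a Haar basis $v_1,\dots,v_n$ and a fixed unit vector $f$,
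$$\Pr\big(n|f^*v_i|^2>y\big)=(1-y/n)_+^{\,n-1}\le e^{-y/2}.$$
Take $y=2\ln(n^2/\varepsilon)$ and a union bound over $i$ and over an eigenbasis of $F$. With probability at least $1-\varepsilon$, we obtain $\mathcal E(F)\le y(\bar\mu/c)I$. ∎

**Remark 3.** The step-size bound is attained: for $B=\operatorname{diag}(e^{j\delta/2},e^{-j\delta/2})$ and $\alpha=c/\mu_\eta$, we have $\Phi(I)=I$.

**Remark 4.** By (13), $I-\alpha B$ is a norm contraction throughout the range $0<\alpha<c/\mu$ of [1]. In that range, the norm argument gives the factor in (12) with $\mu$ in place of $\mu_\eta$. For isotropic sampling with $m=1$, however, $\mu_\eta\le2\bar\mu$. The choice $\alpha=c/(2\mu_\eta)$ then gives a factor at most
$$1-\frac{(1+\cos\delta)\,\nu}{4\operatorname{tr}\operatorname{Re}B}.$$
The resulting number of scalar residual measurements is proportional to $\operatorname{tr}\operatorname{Re}B$, where the norm argument gives $n\mu$. For $\delta=0$, this recovers the order of the positive definite rate in [5].

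We now return to (1). Let $G\in\mathbb C^{\ell\times\ell}$ be sectorial and $H\in\mathbb C^{\ell\times\ell}$ be semi-sectorial in the sense of [2]. Assume the small phase condition
$$\overline\phi(G)+\overline\phi(H)<\pi,\qquad\underline\phi(G)+\underline\phi(H)>-\pi,$$
where $\overline\phi$ and $\underline\phi$ denote the largest and smallest phases. Choose $\phi_0$ so that $\widehat G=e^{j\phi_0}G$ and $\widehat H=e^{-j\phi_0}H$ satisfy $\operatorname{Re}\widehat G>0$ and $\operatorname{Re}\widehat H\ge0$. By [1, Theorem 1], there is an explicit $\theta_0>0$ such that
$$T_\theta=\theta\begin{bmatrix}I&\widehat H\\-\widehat G&I\end{bmatrix}+(1-\theta)\begin{bmatrix}\widehat G&-I\\I&\widehat H\end{bmatrix}$$
has positive definite real part for $0<\theta<\theta_0$. Moreover, (1) is equivalent to
$$T_\theta\begin{bmatrix}u_1\\e^{j\phi_0}u_2\end{bmatrix}=b_\theta:=\begin{bmatrix}\theta f_1-(1-\theta)e^{j\phi_0}f_2\\(1-\theta)f_1+\theta e^{j\phi_0}f_2\end{bmatrix}.$$

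**Corollary 1.** *Under these assumptions, let $\gamma$ and $\delta$ be the midpoint and the length of the phase interval of $T_\theta$. Apply (11) with isotropic sampling to $B=e^{-j\gamma}T_\theta$ and $b=e^{-j\gamma}b_\theta$. The iterates converge in mean square to $(u_1,e^{j\phi_0}u_2)$, with the bound (12), whenever*
$$0<\alpha<\frac{1+\cos\delta}{\eta\mu+(1-\eta)\bar\mu},\qquad\text{where}\quad\bar\mu=\operatorname{Re}\Big[e^{-j\gamma}\Big(\theta+(1-\theta)\frac{\operatorname{tr}\widehat G+\operatorname{tr}\widehat H}{2\ell}\Big)\Big].$$

*Proof.* The matrix $B$ satisfies (10), and $\operatorname{tr}T_\theta=2\ell\theta+(1-\theta)(\operatorname{tr}\widehat G+\operatorname{tr}\widehat H)$. Apply Theorem 3 with $n=2\ell$. ∎

## 5 Case Study

### 5.1 A scalar feedback loop

For $0<w<1$, take $\widehat G=(1-w)/w$ and $\widehat H=(1+w)/w$. Both phases are zero, so the small phase condition holds. The sectorial form of the loop, with step size $w$, has the iteration matrix
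$$A_0=I-w\begin{bmatrix}\widehat G&-1\\1&\widehat H\end{bmatrix}=w\begin{bmatrix}1&1\\-1&-1\end{bmatrix}.$$
We use the last expression to define $A_0$ for every $w\ge0$. In the basis $(1,-1)^{\mathsf T}/\sqrt2$, $(1,1)^{\mathsf T}/\sqrt2$, it becomes $\left[\begin{smallmatrix}0&2w\\0&0\end{smallmatrix}\right]$. Thus
$$\rho(A_0)=0,\qquad w(A_0)=w,\qquad\|A_0\|=\rho(|A_0|)=2w.$$
No diagonal similarity reduces the norm. Let $A$ be the direct sum of $n/2$ copies of $A_0$.

### 5.2 Three sampling rules

*Original coordinates.* Let $\Sigma$ be the direct sum of $n/2$ copies of $\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. Then $A^*A=2w^2(I+\Sigma)$ and $T^*T-\mathcal E(T^*T)=2w^2\Sigma$. By (5) and (6),
$$\Phi(I)=(1-p+2pw^2)I+2p\eta w^2\Sigma\ \ge\ \big(1-p+2p(1-\eta)w^2\big)I.$$
With Lemma 2(iii), this proves Theorem 1(iii).

In particular, for one loop whose two signals are updated one at a time at random,
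$$\mathbb E\|r(k)\|^2=\big(\tfrac12+w^2\big)^k\|r(0)\|^2.$$
For $1/2<w<1/\sqrt2$, the iteration converges although $A_0$ is not a norm contraction. For $1/\sqrt2<w<1$, it diverges in mean square although $A_0$ is a numerical-radius contraction.

*Sum and difference coordinates.* In the basis where $A_0$ is triangular, updating the second coordinate sets its error to zero permanently. A later update of the first coordinate does the same for the first error. The iteration therefore terminates almost surely.

*Isotropic sampling.* In the triangular basis, $\mathcal L_1(V)=I$ is solved by the direct sum of the symmetric $2\times2$ blocks with entries
$$v_{11}=\frac1{1+q},\qquad v_{12}=\frac{2qw}{(1+q)^2},\qquad v_{22}=\frac1{1+q}+\frac{4w^2(1+q^2)}{(1+q)^3}.$$
These blocks are positive definite. By (5) and (6), $\Phi(V)=V-p\,\mathcal E(V-A^*VA)$, which gives
$$\Phi(V)=V-\frac p{1+q}\Big(1-\frac{4qw^2}{(1+q)^2}\Big)I.$$
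By Lemma 2, mean-square convergence holds exactly when $w<(1+q)/(2\sqrt q)$. For $m=1$, this threshold equals $(2n+1)/(2\sqrt{n(n+1)})$ and tends to $1$ as $n\to\infty$.

## 6 Conclusion

We have determined how far numerical-radius contraction certifies mean-square convergence under the sampling rules (3). The sharp threshold is $1/\sqrt2$ for fixed blocks. It is $1$ for isotropic sampling and for scalar coordinates in a suitable basis. For sectorial and feedback-type equations, isotropic sampling also permits step sizes governed by a trace. Unequal activation probabilities and communication delays are not covered, and the exact worst-case factor for isotropic sampling remains to be found.

## Appendix A: Proof of Theorem 1(i) and (ii)

Let $g>2w^2$ and $t=\sqrt{g/2}$. For Hermitian $V$, put $Z=gV-A^*VA$. Lemma 3 at radius $w$ gives $\langle V,Z\rangle\ge(g-2w^2)\|V\|_F^2$. Note that $1+g-2t=(1-t)^2+t^2>0$. Lemma 3 at radius $t$, together with (5), therefore gives

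$$\langle\mathcal L_g(V),Z\rangle\ge q(1+g-2t)(g-2w^2)\|V\|_F^2+\eta\|Z\|_F^2.\tag{14}$$

(i): Suppose that $\rho(\Phi)=1-p+pg$ with $g>2w^2$, and take $V$ from Lemma 2(i). By (6) and (5),
$$\mathcal L_g(V)=q\,\mathcal E(T^*VT),\qquad Z=-q\big(T^*VT-\mathcal E(T^*VT)\big).$$
These matrices are orthogonal because $\mathcal E$ is an orthogonal projection. This contradicts (14).

(ii): Put $\sigma=1-p+pg$. By (i), $\sigma>\rho(\Phi)$, so we may define
$$V=p\sum_{k\ge0}\sigma^{-k-1}\Phi^k(I)>0.$$
Then $\Phi(V)=\sigma V-pI$. By (6) and (5),
$$\mathcal L_g(V)=I+q\,\mathcal E(T^*VT),\qquad\mathcal E(Z)=I.$$
Consequently $\operatorname{tr}Z=n$, $\|Z\|_F^2\ge n$, and
$$\langle\mathcal L_g(V),Z\rangle=\operatorname{tr}\mathcal L_g(V)\le q(1+g+2t)\operatorname{tr}V+\eta n.$$
Compare this with (14), using $\operatorname{tr}V\le\sqrt n\|V\|_F$ and $2t\le(1+g)/\sqrt2$. We obtain
$$\lambda_{\max}(V)\le\|V\|_F\le\frac{(3+2\sqrt2)\sqrt n}{g-2w^2}.$$

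Testing $\mathcal L_g(V)\ge I$ on an eigenvector for $\lambda_{\min}(V)$ gives

$$1\le(q+g+2qw)\,\lambda_{\min}(V).\tag{15}$$

Hence $\lambda_{\min}(V)\ge1/(2+\sqrt2)$. Since $(3+2\sqrt2)(2+\sqrt2)<20$, Lemma 2(ii) completes the proof. ∎

## Appendix B: Proof of Theorem 2

We first construct $V>0$ with $\mathcal L_w(V)=I$. Put $s=q+\eta w$.

If $\eta>0$, let $M=qI+\eta A$. The equation reads $sV-M^*VM=\eta I$. Since $w(M)\le s<1$, Lemma 1(i) shows that it has the solution
$$V=\eta\sum_{k\ge0}s^{-k-1}(M^*)^kM^k,\qquad\|V\|\le\frac{4\eta}{s(1-s)}=\frac4{s(1-w)}.$$
If $\eta=0$, take $V=\int_0^\infty e^{-(1+w)y}e^{yA^*}e^{yA}\,dy$. The same norm bound holds, because $s=1$ and $\|e^{yA}\|\le e^{wy}$.

The argument for (15) applies with $g=w$, and $q+w+2qw\le4s$. Hence

$$\frac{\lambda_{\max}(V)}{\lambda_{\min}(V)}\le\frac{16}{1-w}.\tag{16}$$

Let $a$ be the positive root of $\eta a^2+2qa=q+w$. The left side is increasing in $a\ge0$. It is at most $q+w$ at $a=w$, and at least $q+w$ at $a=(1+w)/2$. Therefore $w\le a\le(1+w)/2$.

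With $D$ and $Y$ as in Lemma 4, the equation $\mathcal L_w(V)=I$ becomes
$$2(q+\eta a)D=I+\eta Y.$$
Thus $D$ is positive definite and commutes with $Y$. Lemma 4 and $2a-w\le1$ show that $Z=wV-A^*VA$ satisfies $\operatorname{tr}Z\ge0$. By (5), $I-qT^*VT=Z$, so (6) gives

$$\Phi(V)=\big(1-p(1-w)\big)V-p\,\mathcal E(Z).\tag{17}$$

(i): Here $\mathcal E(Z)=(\operatorname{tr}Z/n)I\ge0$. Apply Lemma 2(ii) with (16) and (17).

(ii): Take the discrete Fourier transform of an orthonormal eigenbasis of $Z$. In this basis every diagonal entry of $Z$ equals $\operatorname{tr}Z/n$, so again $\mathcal E(Z)\ge0$.

(iii): On the unit sphere of $\mathbb C^n$, the function $v\mapsto v^*Zv$ is $2\|Z\|$-Lipschitz and has mean $\operatorname{tr}Z/n\ge0$. Lévy's concentration inequality [17] gives, for $y>0$ and an absolute constant $c_1>0$,
$$\Pr(v^*Zv<-y)\le2\exp\big(-c_1ny^2/\|Z\|^2\big).$$
By Lemma 1(i) and (16), $\|Z\|\le5\|V\|\le80\lambda_{\min}(V)/(1-w)$. Take $y=(1-w)\lambda_{\min}(V)/2$ and a union bound over the $n$ basis vectors. With the stated probability, $\mathcal E(Z)\ge-\tfrac12(1-w)V$. Then (17) gives $\Phi(V)\le(1-p(1-w)/2)V$, and Lemma 2(ii) applies. ∎

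## Appendix C: Proof of Proposition 1

For $w(C)\le1$ and $0\le y<1$, let $\psi(y)=\sum_{k\ge0}y^k\|C^k\|_F^2$. We claim that

$$\psi(y)\le\frac n{1-y}\qquad\text{for }\tfrac12\le y<1.\tag{18}$$

Since $\psi$ is convex and $\psi(0)=n$, the claim implies $\psi(y)\le n(1+2y)$ on $[0,1/2]$. For $w>0$, the proposition then follows with $C=A/w$ and $y=w^2$. The case $w=0$ and the cases of equality are immediate.

By monotone convergence, it suffices to prove (18) when $t=w(C)<1$. Write $C=2tJ_1^*J_2$ as in Lemma 1(ii), and put $S=t(J_2^*J_2-J_1^*J_1)$. Then
$$\|S\|<1,\qquad I+S\ge2tJ_2^*J_2,\qquad I-S\ge2tJ_1^*J_1.$$
Hence $K=(I-S)^{-1/2}C(I+S)^{-1/2}$ satisfies $\|K\|\le1$.

Let $d=1/y\in(1,2]$ and $X=\sum_{k\ge0}y^{k+1}C^k(C^*)^k$. Then $CXC^*=dX-I$, so
$$\big\|(I-S)^{-1/2}(dX-I)(I-S)^{-1/2}\big\|_F^2\le\big\|(I+S)^{1/2}X(I+S)^{1/2}\big\|_F^2.$$
Work in an eigenbasis of $S$, with eigenvalues $s_i$. Since $1+s_i\le(1-s_i)^{-1}$ and $d>1$, each off-diagonal entry contributes at least as much to the left side as to the right. The diagonal entries $x_i$ of $X$ therefore satisfy

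$$\sum_i\Big[\frac{(dx_i-1)^2}{(1-s_i)^2}-(1+s_i)^2x_i^2\Big]\le0.\tag{19}$$

For $|s|<1$, consider the quadratic
$$x\mapsto\frac{(dx-1)^2}{(1-s)^2}-(1+s)^2x^2-2x+\frac2{d-1}.$$
Its leading coefficient is positive, and its discriminant is
$$\frac{8s^2(d-3+s^2)}{(d-1)(1-s)^2}\le0.$$
So it is nonnegative, and the $i$th term of (19) is at least $2x_i-2/(d-1)$. Thus $\operatorname{tr}X\le n/(d-1)$, and $\psi(y)=d\operatorname{tr}X\le n/(1-y)$. ∎
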